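# Sharp Limits of the One Round Distributed Newton Method for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the method in which each of $m$ workers sends its own Newton direction, possibly compressed, and the central machine steps along the average. Ghosh et al. (2020) asked for its analysis under weak assumptions. Suppose that all local Hessians lie between $I$ and $\kappa I$. If $\sqrt{1-\delta}<1-2(\frac{\kappa-1}{\kappa+1})^2$, then small steps converge globally and linearly with every $\delta$-approximate compressor, up to an error that vanishes when the workers share a minimizer. Under the reverse strict inequality, top-$k$ compression can trap the method away from a shared minimizer. Without compression the threshold is $\kappa=3+2\sqrt2$. Above it, in dimension $d\ge3$, the averaged direction can approximate every smooth vector field on a rescaled ball if and only if $m\ge d$. Also without compression, Hessians that agree within a factor $1\pm\varepsilon$, with $\varepsilon\le1/2$, have the exact threshold $\varepsilon=\kappa^{-1/2}$. For i.i.d. data and $m\to\infty$, the sample size per worker that guarantees convergence in every dimension is $\Theta(\kappa^{3/2})$.**

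## I. Introduction

Second order methods reduce the number of iterations in distributed learning, but many of them communicate twice per iteration. In DINGO [2] and GIANT [3], one exchange assembles the global gradient and a second applies the local inverse Hessians to it.

Ghosh, Maity, Mazumdar and Ramchandran [1] describe three settings for compressing such methods. The cheapest, their setting 3, drops the first exchange. Each worker applies its inverse Hessian to its *own* gradient and sends the compressed product. They name the analysis of this setting under reasonable assumptions as their main open problem.

One obstacle is evident. For quadratic losses the uncompressed method converges to the average of the local minimizers, which need not be the global minimizer. One might expect this to be the only obstacle. If the workers share a minimizer and their losses are smooth and strongly convex, then each worker's Newton flow converges to that minimizer from every starting point.

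We show that the average of these flows can do essentially anything, and we determine when this begins. We consider three regimes.

1) *Arbitrary local losses:* only the spectra of the local Hessians are bounded.
2) *Similar local losses:* each local Hessian is within a factor $1\pm\varepsilon$ of the global one.
3) *I.i.d. data:* each worker holds $n$ samples from one distribution.

**Summary of Contributions:** In each regime we prove a global convergence theorem and a matching counterexample. Convergence is linear, for small steps, up to an error floor that is zero when the workers share a minimizer. In all the counterexamples they do share one. Write $c_\kappa=1-2(\frac{\kappa-1}{\kappa+1})^2$.

| Regime | Always converges | Can be trapped |
|---|---|---|
| Arbitrary, compressed | $\sqrt{1-\delta}<c_\kappa$ | $\sqrt{1-\delta}>c_\kappa$ (top-$k$, $m$ even) |
| Similar, $\varepsilon\le\frac12$, uncompressed | $\varepsilon^2\kappa<1$ | $\varepsilon^2\kappa>1$ ($m$ even) |
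| I.i.d., $m$ large, uncompressed | $n\ge6\kappa^{3/2}$ | $n\le\kappa^{3/2}/18$ ($\kappa\ge100$, $d\ge1+\kappa/3$) |

In the first two regimes, the uncompressed method with $m\ge d$ (and $m$ even) becomes *universal* as soon as the threshold is crossed: after rescaling, it approximates any smooth dynamical system on a ball. We also give a trap at the origin for the regularized logistic loss used in [1].

### A. Related Work

**Distributed Second Order Optimization:** The closest work is COMRADE [5], which analyzes the same iteration for generalized linear losses with sampled data and a Lipschitz Hessian. It proves a local linear-quadratic recursion with an error floor of order $n^{-1/2}$. It gives neither a global guarantee nor a lower bound. The bias of averaging local minimizers is studied in [4], [6], and that of averaging inverse Hessians in [7]. The former is zero in our examples. Meng et al. [8] prove global convergence of subsampled Newton methods under interpolation, using independent samples for the gradient and the Hessian. Here both come from the same data.

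**Counterexamples and Universality:** Compressed gradient descent can diverge [9], and the Newton flow of a convex function that is not strongly convex can oscillate [10]. Our uncompressed examples use neither mechanism. The idea of showing that a class of systems contains arbitrary dynamics goes back at least to Smale [11]. See [12] for learning in games, and [13] for universality after rescaling. We know of no such result for averaged Newton directions.

**Tools:** The angle bound for a product of two positive definite matrices, including the constant $3+2\sqrt2$, is classical [14], [15]. Theorem 1 is a short consequence of it. Our i.i.d. upper bound uses a standard leave-one-out and exchangeability argument, as in [16].

## II. Background and Problem Statement

The goal is to minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\mathbb R^d$, $d\ge2$, where worker $i$ holds the $C^2$ function $f_i$. Define

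$$N_i(w)=[\nabla^2f_i(w)]^{-1}\nabla f_i(w),\qquad V(w)=\frac1m\sum_{i=1}^mN_i(w).$$

The one round method is

$$w_{t+1}=w_t-\frac\alpha m\sum_{i=1}^m\mathcal Q\big(N_i(w_t)\big).\tag{1}$$

**Definition 1** ([17])**.** *A possibly random map $\mathcal Q$ is a $\delta$-approximate compressor if $\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$.*

For example, top-$k$ keeps the $k$ entries of largest magnitude and has $\delta=k/d$. "Uncompressed" means that $\mathcal Q$ is the identity.

**Notation:** We write $\|x\|_A^2=x^TAx$, and $B(z,r)$ is an open ball. The minimizer of $f$ is $w^*$, and $\zeta=\max_i\|\nabla f_i(w^*)\|$. Thus $\zeta=0$ exactly when the workers share a minimizer.

**Assumption 1.** *$I\preceq\nabla^2f_i(w)\preceq\kappa I$ for all $i$ and $w$.*

**Assumption 2.** *$I\preceq\nabla^2f(w)\preceq\kappa I$ and $(1-\varepsilon)\nabla^2f(w)\preceq\nabla^2f_i(w)\preceq(1+\varepsilon)\nabla^2f(w)$ for all $i$ and $w$.*

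We use two notions of failure.

**Definition 2** (Trap)**.** *A trap is a nonempty open set whose closure excludes $w^*$ and which (1) maps into itself for every $\alpha\in[0,1]$.*

No sequence of step sizes in $[0,1]$, adaptive or not, escapes a trap.

**Definition 3** (Universality)**.** *A class of instances is universal if the following holds for every smooth vector field $X$ on the closed unit ball of $\mathbb R^d$, every integer $r\ge0$ and every $\gamma>0$. There are an instance in the class with $C^\infty$ losses, a ball $B(z,\rho)$ whose closure excludes $w^*$, and $\tau>0$, such that*

$$\big\|\tau^{-1}V(z+\rho\,\cdot)-X\big\|_{C^r}\le\gamma .$$

In the coordinate $\xi=(w-z)/\rho$, the uncompressed method is then Euler's scheme, with step $\alpha\tau/\rho$, for a small perturbation of $\dot\xi=-X(\xi)$.

The next two lemmas reduce our counterexamples to linear algebra. In both, $\mathcal C$ is an open convex set of finite tuples of symmetric positive definite matrices. All proofs are in the Appendix.

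**Lemma 1.** *Let $(G_i),(H_i)\in\mathcal C$ and $z\ne0$. There are $C^\infty$ functions $f_i$ and a radius $0<r_0<\|z\|/2$ such that:*

- *$(\nabla^2f_i(w))_i\in\mathcal C$ for all $w$;*
- *$f_i(w)=\frac12w^TG_iw$ outside $B(z,\|z\|/2)$, so every $f_i$ is minimized at $0$;*
- *$\nabla f_i(w)=G_iz+H_i(w-z)$ on $B(z,r_0)$.*

**Lemma 2.** *Suppose that the $m$-tuples $(G_i),(H_i)\in\mathcal C$ satisfy $\sum_iH_i^{-1}G_iz=0$ for some $z\neq0$. Consider the class of instances with $\zeta=0$ whose Hessian tuples always lie in $\mathcal C$. Some instance in this class has a trap for the uncompressed method. If $m\ge d$, the class is universal.*

## III. Arbitrary Local Losses

**Theorem 1.** *Suppose that Assumption 1 holds and $\sigma=(c_\kappa-\sqrt{1-\delta})/\kappa>0$. For every $\delta$-approximate compressor, every $w_0$ and every $0<\alpha\le\sigma/(16\kappa^2)$,*

$$\mathbb E\|w_t-w^*\|^2\le(1-\alpha\sigma)^t\|w_0-w^*\|^2+9\zeta^2/\sigma^2 .$$

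**Theorem 2.** *Let $m$ be even, let $\mathcal Q$ be top-$k$ with $1\le k\le d$, and put $\delta=k/d$. If $\sqrt{1-\delta}>c_\kappa$, then some instance satisfying Assumption 1 with $\zeta=0$ has a trap.*

**Remark 1.** *A constant compression factor is therefore not free in this setting. At $\kappa=3$, keeping more than three quarters of the coordinates always works, and keeping fewer can fail.*

We have $c_\kappa>0$ exactly when $\kappa<3+2\sqrt2\approx5.83$. The next theorem describes what lies above this value.

**Theorem 3.** *Let $\kappa>3+2\sqrt2$, and if $d=2$ let $m$ be even. The class of instances satisfying Assumption 1 with $\zeta=0$ is universal if and only if $m\ge d$.*

**Remark 2.** *Hyperbolic periodic orbits and horseshoes persist under small $C^1$ perturbations [18]. So at $\kappa=6$ the flow $\dot w=-V(w)$ can have an attracting limit cycle with two workers in the plane, and a chaotic invariant set with three workers in $\mathbb R^3$. Yet each worker's own flow converges to $w^*$.*

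**Remark 3.** *The losses constructed for Theorems 2 and 3 are smooth and are quadratic outside a compact set. Hence they satisfy Assumptions 1–5 and 7 of [1]. Replacing $f_i(w)$ by $R^2f_i(w/R)$ rescales the dynamics, preserves $\kappa$, and divides all third derivatives by $R$. So no positive bound on the Lipschitz constant of the Hessians restores global convergence.*

## IV. Similar Local Losses

Condition numbers below six are rare, so we next ask how much similarity compensates for a large $\kappa$.

**Theorem 4.** *Consider the uncompressed method, and let $0<\varepsilon\le1/2$.*

*(a) Suppose that Assumption 2 holds and $\sigma=1-\varepsilon^2\kappa>0$. For every $w_0$ and every $0<\alpha\le\sigma/(64\kappa)$,*

$$f(w_t)-f(w^*)\le\Big(1-\frac{\alpha\sigma}\kappa\Big)^t\big(f(w_0)-f(w^*)\big)+\frac{8\kappa\varepsilon^2\zeta^2}{\sigma^2}.$$

*(b) Suppose that $\varepsilon^2\kappa>1$ and $m$ is even. Some instance satisfying Assumption 2 with $\zeta=0$ has a trap. If also $m\ge d$, the class of such instances is universal.*

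**Remark 4.** *No fixed level of similarity suffices for all $\kappa$. In contrast, the two round direction $-\frac1m\sum_i[\nabla^2f_i]^{-1}\nabla f$ of [3] always decreases $f$ for small steps. The threshold is the price of omitting the gradient exchange.*

## V. I.I.D. Data

Now let $f_i(w)=\frac1n\sum_{j=1}^nl(w;x_{i,j})$ with i.i.d. data, drawn once. In this section $w^*$ denotes the minimizer of the population loss $F=\mathbb E\,l(\cdot;x)$, and $\zeta^2=\mathbb E\|\nabla l(w^*;x)\|^2$.

**Assumption 3.** *Each $l(\cdot;x)$ is $C^2$ with $I\preceq\nabla^2l\preceq\kappa I$, and $F$ and $\zeta$ are finite.*

**Theorem 5.** *Consider the uncompressed method.*

*(a) Suppose that Assumption 3 holds and $n\ge6\kappa^{3/2}$. Fix $R>0$. Almost surely, for all sufficiently large $m$, every $w_0$ with $F(w_0)-F(w^*)\le R$ and every $0<\alpha\le1/(128\kappa)$ give*

$$F(w_t)-F(w^*)\le\Big(1-\frac\alpha{2\kappa}\Big)^tR+\frac{32\kappa^2\zeta^2}{n^2}.$$

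*(b) Let $\kappa\ge100$, $d\ge1+\kappa/3$ and $n\le\kappa^{3/2}/18$. There are a loss and a finitely supported distribution, satisfying Assumption 3 with $\zeta=0$, such that almost surely the method has a trap for all sufficiently large $m$. The trap lies at distance at least $1/2$ from $w^*$.*

**Remark 5.** *By the matrix Chernoff bound [19], $n\gg\kappa\log d$ samples put a local Hessian at a given point within a factor $1\pm o(1)$ of its mean, with high probability. Part (b), with $d$ of order $\kappa$, shows that global convergence needs polynomially more data than this.*

**Remark 6.** *The floor in part (a) is of order $1/n$ in distance, compared with $n^{-1/2}$ in [5]. Our bound is global and needs no Lipschitz Hessian, but it is asymptotic in $m$.*

## VI. A Logistic Regression Example

Traps also occur for the loss used in the experiments of [1]. Put

$$a=(0,2,20),\qquad \pi_j=\frac1{1+e^{a_j}},\qquad b=\big(-2\pi_2-4.2\pi_3,\ 1,\ 2.1\big).$$

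Define $s,h>0$ by $s^2=\sum_j\pi_ja_j$ and $4h^2=\sum_jb_j(2-b_j)$. The last sum is positive because $-1/4<b_1<0$. Two workers, indexed by $\pm$, hold the three points $x_j^\pm=(a_j/s,\ \pm b_j/h)$ with label $+1$. Their losses are

$$f_\pm(w)=\frac13\sum_{j=1}^3\log\big(1+e^{-\langle x_j^\pm,w\rangle}\big)+\frac16\|w\|^2 .$$

**Proposition 1.** *Both losses are minimized at $w^*=(s,0)$. Nevertheless, for every $\alpha\in(0,1]$, the uncompressed method converges to $0$ from all points of a ball around $0$.*

Here $f(0)=\log2\approx0.69$, while $f(w^*)\approx0.31$. From the usual initial point $w_0=0$, the method never moves.

## VII. Conclusion and Future Work

For strongly convex losses, the one round method converges globally below explicit thresholds and can fail above them, even with a shared minimizer. The first two thresholds are exact, apart from the cases of equality and the stated parity conditions. The sample size threshold is tight up to a constant. Our lower bounds concern the averaging rule (1), and other one round protocols may avoid them. It remains to find the sample size threshold in fixed dimension and the thresholds of Sections IV and V under compression.

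## Appendix

Except in Part G, we translate so that $w^*=0$. In the convergence proofs we fix $w$ and write $H_i=\nabla^2f_i(w)$ and $G_i=\int_0^1\nabla^2f_i(sw)\,ds$. Then

$$N_i(w)=H_i^{-1}G_iw+H_i^{-1}\nabla f_i(0).\tag{2}$$

### A. Proof of Lemma 1

Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $T\ge1$ and $x=w-z$, let $\chi(x)=\theta\big(T^{-1}\log(2\|x\|/\|z\|)\big)$, with $\chi(0)=1$. Then $\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|=O(1/T)$ uniformly in $x$. Set

$$f_i(w)=\tfrac12w^TG_iw+\tfrac12\chi(x)\,x^T(H_i-G_i)x .$$

Its Hessian is $(1-\chi)G_i+\chi H_i+O(1/T)$, uniformly in $w$. The segment between the two tuples is a compact subset of the open set $\mathcal C$, so the first claim holds for large $T$. The other two hold with $r_0=e^{-T}\|z\|/2$. ∎

### B. Proof of Lemma 2

Let $v_i=H_i^{-1}G_iz\neq0$. The functions of Lemma 1 satisfy

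$$N_i(w)=v_i+w-z\quad\text{on }B(z,r_0).\tag{3}$$

Hence $V(w)=w-z$ there, and the ball is a trap.

Now let $m\ge d$. Polynomials are dense in $C^r$ of the closed ball, so we may assume that $X$ is polynomial.

*Step 1: make the Hessians generic.* For $x\ne0$ and any $y$, the symmetric matrix

$$E=\frac{yx^T+xy^T}{\|x\|^2}-\frac{\langle x,y\rangle\,xx^T}{\|x\|^4}$$

satisfies $Ex=y$ and $\|E\|\le3\|y\|/\|x\|$. So arbitrarily small symmetric perturbations of the $H_i^{-1}$ make $H_1^{-1}e_1,\dots,H_d^{-1}e_1$ linearly independent. Small symmetric perturbations of the $G_i$ then restore $G_iz=H_iv_i$, with the same $v_i$. Both tuples remain in $\mathcal C$.

*Step 2: solve a linear equation.* Let $P(\xi)$ be the matrix with columns $H_1^{-1}\xi,\dots,H_d^{-1}\xi$. By Step 1, $p=\det P$ is a nonzero homogeneous polynomial of degree $d$.

The operator $p(\partial)$ maps homogeneous polynomials of degree $j+d$ onto those of degree $j$. Indeed, for the inner product $\langle a,b\rangle=(a(\partial)b)(0)$, its adjoint is multiplication by $p$, which is injective. Choose a polynomial vector $Y$ with $p(\partial)Y=X$, and put $u=(\operatorname{adj}P)(\partial)Y$. Then

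$$\sum_{i=1}^dH_i^{-1}\nabla u_i=P(\partial)u=X .$$

For $i\le d$, choose a polynomial $\psi_i$ with $\langle v_i,\nabla\psi_i\rangle=-mu_i$. For $i>d$, put $\psi_i=0$. This gives

$$-\frac1m\sum_{i=1}^mH_i^{-1}(\nabla^2\psi_i)\,v_i=X.\tag{4}$$

Multiply each $\psi_i$ by a smooth cutoff that is supported in $B(0,2)$ and equals $1$ near the closed unit ball.

*Step 3: perturb.* Apply Lemma 1 to the tuples of Step 1. Put $\rho=\tau^2$ and add $\tau\rho^2\psi_i((w-z)/\rho)$ to $f_i$. For small $\tau$, the change is supported in $B(z,r_0)$, and the Hessian tuples $(H_i+\tau\nabla^2\psi_i)$ lie in $\mathcal C$. The shared minimizer is unchanged. For $\|\xi\|\le1$,

$$N_i(z+\rho\xi)=\big(H_i+\tau\nabla^2\psi_i(\xi)\big)^{-1}\big(H_iv_i+\tau^2H_i\xi+\tau^3\nabla\psi_i(\xi)\big).$$

This expression is smooth in $(\tau,\xi)$ near $\tau=0$. It therefore equals $v_i-\tau H_i^{-1}(\nabla^2\psi_i)v_i+O(\tau^2)$ in $C^r$. Averaging and using (4) gives $\tau^{-1}V(z+\rho\,\cdot)=X+O(\tau)$ in $C^r$. ∎

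### C. Proof of Theorem 1

Let $\varphi=\arcsin\frac{\kappa-1}{\kappa+1}$, so that $c_\kappa=\cos2\varphi$. If $I\preceq A\preceq\kappa I$, then $\|\frac2{\kappa+1}Ax-x\|\le\|x\|\sin\varphi$. Hence the angle between $x$ and $Ax$ is at most $\varphi$.

Applying this twice, $y_i=H_i^{-1}G_iw$ makes an angle of at most $2\varphi$ with $w$. Also $\|w\|/\kappa\le\|y_i\|\le\kappa\|w\|$, and $\|N_i-y_i\|\le\zeta$ by (2). Therefore

$$\mathbb E\langle w,\mathcal Q(N_i)\rangle\ge(c_\kappa-\sqrt{1-\delta})\|w\|\|y_i\|-2\zeta\|w\|\ge\sigma\|w\|^2-2\zeta\|w\|,$$

and $\mathbb E\|\mathcal Q(N_i)\|^2\le4\|N_i\|^2\le8\kappa^2\|w\|^2+8\zeta^2$. The next iterate $w^+$ satisfies

$$\mathbb E\|w^+\|^2\le(1-2\alpha\sigma+8\alpha^2\kappa^2)\|w\|^2+4\alpha\zeta\|w\|+8\alpha^2\zeta^2 .$$

Use $4\zeta\|w\|\le\sigma\|w\|^2/2+8\zeta^2/\sigma$ and the bound on $\alpha$. The right side is then at most $(1-\alpha\sigma)\|w\|^2+9\alpha\zeta^2/\sigma$. Iterating proves the claim. ∎

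### D. Proofs of Theorems 2 and 3

**Lemma 3.** *If $z,v$ are unit vectors with $\langle z,v\rangle>c_\kappa$, there are symmetric $G,H$ with spectra in $(1,\kappa)$ and $H^{-1}Gz=v$.*

*Proof.* Let the unit vector $y$ bisect the angle $2\beta<2\varphi$ between $z$ and $v$. The matrix

$$\begin{pmatrix}\cos\beta&\sin\beta\\ \sin\beta&(1+\sin^2\beta)/\cos\beta\end{pmatrix}$$

maps $e_1$ to the unit vector at angle $\beta$. Its eigenvalues $(1\pm\sin\beta)/\cos\beta$ lie in $(\kappa^{-1/2},\kappa^{1/2})$. Change the orthonormal basis, extend by the identity and multiply by $\sqrt\kappa$. This gives $G$ and $H$ with the required spectra and $Gz=\sqrt\kappa\,y=Hv$. ∎

In both proofs below, $\mathcal C$ is the set of tuples with all spectra in $(1,\kappa)$.

*Proof of Theorem 2.* If $k=d$, then $c_\kappa<0$. Take orthogonal unit vectors $z,v$. Assign $v$ to half of the workers and $-v$ to the rest, and apply Lemmas 3 and 2.

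If $k<d$, let $S=\{1,\dots,k\}$ and choose $\beta$ with $\max(c_\kappa,0)<\beta<\sqrt{1-\delta}$. Put

$$z=\frac{\mathbf 1_{S^c}}{\sqrt{d-k}},\qquad v_\pm=\pm\sqrt{1-\beta^2}\,\frac{\mathbf 1_S}{\sqrt k}+\beta z .$$

Assign each of $v_\pm$ to half of the workers. Lemmas 3 and 1 give losses satisfying (3).

The entries of $v_\pm$ have magnitude above $d^{-1/2}$ on $S$ and below $d^{-1/2}$ elsewhere. So near $v_\pm$, top-$k$ is the coordinate projection $P_S$. On a small ball around $z$, the update is $w^+=w-\alpha P_S(w-z)$, and this ball is a trap. ∎

*Proof of Theorem 3.* Let $m\ge d$ and fix a unit vector $z$. Choose unit vectors $v_1,\dots,v_m\perp z$ that sum to zero: a regular polygon if $d\ge3$, and opposite pairs if $d=2$. Since $c_\kappa<0$, Lemmas 3 and 2 give universality.

Now let $m<d$. The field $\tau^{-1}V(z+\rho\,\cdot)$ is $\rho/\tau$ times the averaged Newton field of the functions $f_i(z+\rho\,\cdot)$. It has $d\binom{d+r}d$ Taylor coefficients of order at most $r$ at $0$. These are fixed rational functions of $1+m\binom{d+r+2}d$ numbers, namely $\rho/\tau$ and the Taylor coefficients of those functions up to order $r+2$.

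Since $m<d$, the first count exceeds the second for large $r$. The rational functions are then algebraically dependent, so their values lie in a fixed proper algebraic set, which is closed. A polynomial field $X$ whose coefficients lie outside this set cannot be approximated in $C^r$. ∎

### E. Proof of Theorem 4

**Lemma 4.** *Let $I\preceq\nabla^2F\preceq\kappa I$ and $\Delta=F-\min F$. At a point $w$, put $g=\nabla F(w)$, $H=\nabla^2F(w)$ and $\lambda=\|g\|_{H^{-1}}$. Suppose that $v=v'+v''$, where*

$$\langle g,v'\rangle\ge\sigma\lambda^2,\qquad\|v'\|_H\le4\lambda,\qquad\|v''\|_H\le b,$$

*and $0<\sigma\le1$. Then for $0<\alpha\le\sigma/(64\kappa)$,*

$$\Delta(w-\alpha v)\le(1-\alpha\sigma/\kappa)\Delta(w)+2\alpha b^2/\sigma .$$

*Proof.* By smoothness and $\|v\|\le\|v\|_H$, the change in $F$ is at most $-\alpha\sigma\lambda^2+\alpha b\lambda+\kappa\alpha^2(16\lambda^2+b^2)$. Since $b\lambda\le\sigma\lambda^2/4+b^2/\sigma$, this is at most $-\alpha\sigma\lambda^2/2+2\alpha b^2/\sigma$. Finally, $\lambda^2\ge\|g\|^2/\kappa\ge2\Delta(w)/\kappa$. ∎

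Iterating Lemma 4 gives the error floor $2\kappa b^2/\sigma^2$.

*Part (a).* Use Lemma 4 with $F=f$, where $v'$ and $v''$ are the averages of the two terms in (2). Let $G=\frac1m\sum_iG_i$, so that $g=Gw$. Put

$$A_i=H^{-1/2}H_iH^{-1/2},\qquad y=H^{-1/2}g,\qquad q_i=H^{-1/2}(G_i-G)w .$$

The $A_i$ average to $I$, the $q_i$ average to $0$, and $\|y\|=\lambda$. Integrating Assumption 2 gives $I\preceq G\preceq\kappa I$ and $-\varepsilon G\preceq G_i-G\preceq\varepsilon G$. Hence

$$\|q_i\|\le\sqrt\kappa\,\|(G_i-G)w\|_{G^{-1}}\le\varepsilon\sqrt\kappa\,\|g\|_{G^{-1}}\le\varepsilon\kappa\lambda .$$

Let $\omega=(1-\varepsilon^2)^{-1}\le4/3$ and $D_i=A_i^{-1}-\omega I$, so that $\|D_i\|\le\omega\varepsilon$. Since $\sum_i\nabla f_i(0)=0$,

$$H^{1/2}v'=\frac1m\sum_i\big(A_i^{-1}y+D_iq_i\big),\qquad H^{1/2}v''=\frac1m\sum_iD_iH^{-1/2}\nabla f_i(0).$$

Thus $\|v'\|_H\le(2+\omega\varepsilon^2\kappa)\lambda\le4\lambda$ and $\|v''\|_H\le2\varepsilon\zeta$.

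It remains to bound $\langle g,v'\rangle$. For $|x-1|\le\varepsilon$, direct expansion gives

$$\frac1x+\omega(x-1)-\frac\omega2-\frac{(1/x-\omega)^2}{2\omega\varepsilon^2}=\frac{\big(\varepsilon^2-(x-1)^2\big)(1-2\omega\varepsilon^2x)}{2\varepsilon^2x^2}.$$

This is nonnegative because $2\omega\varepsilon^2x\le2\varepsilon^2/(1-\varepsilon)\le1$. Applying it to the eigenvalues of $A_i$, we obtain

$$\frac\lambda\varepsilon\|D_iy\|\le\frac{\omega\lambda^2}2+\frac{\|D_iy\|^2}{2\omega\varepsilon^2}\le y^TA_i^{-1}y+\omega\,y^T(A_i-I)y .$$

The last term averages to zero. Let $\beta=\frac1m\sum_iy^TA_i^{-1}y$. Then $\beta\ge\lambda^2$, since $A_i^{-1}\succeq2I-A_i$. Therefore

$$\langle g,v'\rangle\ge\beta-\frac{\varepsilon\kappa\lambda}m\sum_i\|D_iy\|\ge(1-\varepsilon^2\kappa)\beta\ge\sigma\lambda^2 .$$

Lemma 4 with $b=2\varepsilon\zeta$ completes part (a).

*Part (b).* Choose $K\in(\varepsilon^{-2},\kappa)$. Assign each sign in

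$$G_\pm=\begin{pmatrix}1&\pm1\\\pm1&K\end{pmatrix},\qquad H_\pm=\begin{pmatrix}K&\pm1\\\pm1&1\end{pmatrix}$$

to half of the workers. Then $H_\pm^{-1}G_\pm e_1=\pm e_2$. Each matrix is within a factor $1\pm K^{-1/2}$ of the average of its tuple, and $K^{-1/2}<\varepsilon$.

Extend all matrices by the identity and multiply them by a constant in $(1,\kappa/K)$. Both tuples now satisfy the inequalities of Assumption 2 strictly. These strict inequalities define an open convex set $\mathcal C$, so Lemma 2 applies. ∎

### F. Proof of Theorem 5

*Part (a).* Fix $w$, and define $g,H,\lambda$ from $F$ as in Lemma 4. Put $u=H^{-1}g$. For the samples $x_1,\dots,x_n$ of one worker, let

$$A_j=\nabla^2l(w;x_j),\qquad B_j=\int_0^1\nabla^2l(sw;x_j)\,ds,\qquad c_j=\nabla l(0;x_j).$$

Hats denote averages over $j$. The worker's direction is $\hat A^{-1}\hat Bw+\hat A^{-1}\hat c$. We have $\mathbb EA_j=H$, $\mathbb EB_jw=g$ and $\mathbb Ec_j=0$.

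We first show that for any mean-zero vectors $r_j=r(x_j)$,

$$\big\|\mathbb E\hat A^{-1}\hat r\big\|_H\le\frac{\sqrt{\kappa(1+\kappa/n)}}{n-1}\big(\mathbb E\|r_1\|^2\big)^{1/2}.\tag{5}$$

The matrix $A_-=\hat A-A_1/n\succeq\frac{n-1}nI$ is independent of $r_1$. By exchangeability and the resolvent identity,

$$\mathbb E\hat A^{-1}\hat r=\mathbb E(\hat A^{-1}-A_-^{-1})r_1=-\tfrac1n\,\mathbb E\hat A^{-1}A_1A_-^{-1}r_1.\tag{6}$$

Fix a vector $q$, and put $y=Hq$ and $e=(\hat A-H)q$. From $A_1^2\preceq\kappa A_1$ we get $\mathbb E\|e\|^2\le\kappa\|q\|_H^2/n$. Using exchangeability again, and then $y=\hat Aq-e$,

$$\mathbb E\|A_1\hat A^{-1}y\|^2\le\kappa\,\mathbb E\,y^T\hat A^{-1}y=\kappa\big(\|q\|_H^2+\mathbb E\,e^T\hat A^{-1}e\big)\le\kappa\Big(1+\frac\kappa n\Big)\|q\|_H^2 .$$

Pair (6) with $y$, apply Cauchy–Schwarz, and take the supremum over $\|q\|_H=1$. This proves (5).

Take $r_j=B_jw-A_ju$. We have $\mathbb E\|B_1w\|^2\le\kappa\langle g,w\rangle\le\kappa\|g\|^2\le\kappa^2\lambda^2$ and $\mathbb E\|A_1u\|^2\le\kappa\lambda^2$. Hence $\mathbb E\|r_1\|^2\le4\kappa^2\lambda^2$. Apply (5) to this choice and to $r_j=c_j$. For $n\ge6\kappa^{3/2}$ we obtain

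$$\|\mathbb E\hat A^{-1}\hat Bw-u\|_H\le0.44\,\lambda,\qquad\|\mathbb E\hat A^{-1}\hat c\|_H\le1.3\sqrt\kappa\,\zeta/n.\tag{7}$$

Let $\mathcal K$ be the compact set $\{\Delta\le R+32\kappa^2\zeta^2/n^2\}$. Averages of i.i.d. random continuous functions on $\mathcal K$ with integrable supremum norm converge uniformly to their mean, almost surely [20, Ch. 7]. Apply this across workers to $\hat A^{-1}\hat B$, whose norm is at most $\kappa$, and to $\hat A^{-1}\hat c$, whose norm is at most $\|\hat c\|$.

Let $v'$ and $v''$ be the averages over workers of the two parts of the direction. Since $\|w\|\le\sqrt\kappa\,\lambda$, (7) shows that for all large $m$, throughout $\mathcal K$,

$$\|v'-u\|_H\le\lambda/2,\qquad\|v''\|_H\le2\sqrt\kappa\,\zeta/n .$$

If $\zeta=0$, the second bound holds because $v''=0$ almost surely. Lemma 4 now applies with $\sigma=1/2$ and $b=2\sqrt\kappa\,\zeta/n$. By induction, the iterates stay in $\mathcal K$ and satisfy the stated bound.

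*Part (b).* Let $x$ be uniform on $\{\pm e_2,\dots,\pm e_d\}$. With $a=\kappa/3$ and $0\le b\le0.9\sqrt\kappa$, put

$$H_x=I+a(e_1+x)(e_1+x)^T,\qquad G_x=I+(e_1+bx)(e_1+bx)^T .$$

For $n$ samples, consider $N=\hat H^{-1}\hat Ge_1$. The symmetry $x\mapsto-x$ shows that $\mathbb EN$ is a multiple of $e_1$.

Let $n_k$ be the number of samples equal to $\pm e_k$, and let $s_k$ be the sum of their signs. Eliminating coordinates $2,\dots,d$ gives

$$\langle e_1,N\rangle=\Phi(q):=\frac{2-abq}{1+a-a^2q},\qquad q=\sum_{k=2}^d\frac{s_k^2}{n(n+an_k)} .$$

The denominator is a Schur complement of $\hat H$, so it is positive. In particular, $\mathbb E\Phi(q)>0$ when $b=0$.

Given the counts, $s_k^2$ has mean $n_k$. Let $J$ be the coordinate of the first sample, so that $\mathbb En_J=1+\frac{n-1}{d-1}$. By Jensen's inequality and $d-1\ge a$,

$$\mathbb Eq=\mathbb E\frac1{n+an_J}\ge\frac1{2n+a}.$$

Take $b=0.9\sqrt\kappa$. Then $a(b-2)\ge0.7\kappa^{3/2}/3>4n$, so $ab\,\mathbb Eq>2$. Moreover,

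$$\Phi(q)=\frac ba-\frac{b(1+a)/a-2}{1+a-a^2q}$$

is concave where its denominator is positive. Hence $\mathbb E\Phi(q)\le\Phi(\mathbb Eq)<0$. By continuity, some intermediate value of $b$ gives $\mathbb EN=0$. Fix this value.

Multiply all $G_x$ and $H_x$ by $1.01$. This leaves $N$ unchanged and puts all spectra in $(1,\kappa)$. Apply Lemma 1 with $z=e_1$ and tuples indexed by $x$. It gives losses $l(\cdot;x)$ satisfying Assumption 3 with $\zeta=0$.

On $B(z,r_0)$ we have $V(w)=w-z+V(z)$. Here $V(z)$ is an average of $m$ independent copies of $N$, so it tends to $0$ almost surely. Once $\|V(z)\|<r_0/2$, the ball $B(z-V(z),r_0/2)\subset B(z,r_0)$ is a trap. Since $r_0<1/2$, its distance from $0$ is at least $1/2$. ∎

### G. Proof of Proposition 1

By construction, $\sum_j\pi_jb_j=0$ and $\sum_j(2-b_j)a_j=0$. At $w=(s,0)$ we have $\langle x_j^\pm,w\rangle=a_j$. Hence $3\nabla f_\pm(w)=(s,0)-\sum_j\pi_jx_j^\pm=0$.

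At the origin, $3\nabla f_\pm=-\frac12\sum_jx_j^\pm$ and $3\nabla^2f_\pm=I+\frac14\sum_jx_j^\pm(x_j^\pm)^T$. For $p_\pm=(0,\pm h)$,

$$3\big(\nabla^2f_\pm(0)\,p_\pm+\nabla f_\pm(0)\big)=p_\pm-\tfrac14\sum_j(2-b_j)x_j^\pm=0 .$$

So $N_\pm(0)=-p_\pm$ and $V(0)=0$.

The Hessians are even functions of $w$, so all third derivatives vanish at $0$. It follows that $V(w)=w+O(\|w\|^2)$. On a small ball we thus have $\|V(w)-w\|\le\|w\|/2$, and therefore $\|w-\alpha V(w)\|\le(1-\alpha/2)\|w\|$. ∎
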